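# THE LIMITS OF SUPPORT FUNCTION DUALITY FOR VECTOR OPTIMIZATION PROBLEMS OVER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suneja and Louhan gave a unified dual for vector optimization problems whose nonsmooth term is a support function times a vector of the ordering cone. We study how far a dual of this form extends to an arbitrary cone-sublinear term, written with finitely many support functions. For every proper cone we construct a term in three variables whose representations cover no larger solid cone of weights than can be covered for all terms. In three or more variables most terms, in the sense of Baire, have this property. For these terms and the cone over a $d$-dimensional normed ball, the weights for which weak duality holds for all convex data contain at best a ball of radius $1/d$. In two variables a centred ball of any radius below $1/5$ can always be reached, and $1/5$ is the best constant valid for all norms. The construction also shows that every proper cone is the cone of weak Minkowski summands of a convex body in $\mathbb R^3$.

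## 1. Introduction

A convex vector optimization problem is usually studied through its weighted sums, with weights taken from the dual of the ordering cone $K$. When the objective is nonsmooth, support functions give an explicit description of the subgradients of these sums. Schechter [8] used them to obtain a differentiable dual for a scalar problem. Husain *et al.* [4] treated multiobjective problems with one support function in each component. Suneja and Louhan [13] passed to a general cone by adding a term $s(x|C)k$, with $k\in\operatorname{int}K$, to the objective. They proved duality theorems for a dual which unifies those of Wolfe and Mond–Weir.

Every finite sublinear function is a support function. Hence the models of [8] and [4] contain all sublinear terms for their respective orders. For a general cone one may try to reach all $K$-sublinear terms by replacing $s(x|C)k$ with $\sum_j s(x|C_j)k_j$. Such an expression always exists if the $k_j$ may leave $K$, but weak duality then holds only for some of the weights. We ask how many weights can be kept.

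The closest earlier results concern tensor products of cones. Aubrun *et al.* [3] proved that the minimal and maximal tensor products of two non-simplicial proper cones differ. Applied to the summands of a regular hexagon, this already shows that some loss occurs for every non-simplicial $K$. Passer *et al.* [1] computed the corresponding loss for matrix convex sets, which in our language means quadratic maps. For the cone over the $d$-dimensional $\ell_p$ ball they found the factor $d^{1-|1/p-1/2|}$, with no restriction on the number of variables.

Minkowski summands are the other ingredient. McMullen [10] described the weak summands of a polytope as a polyhedral cone, and Castillo *et al.* [2] studied these cones for polygons and products of simplices. It is classical that most convex bodies of dimension at least three are indecomposable [11, Sect. 3.2], which means that their cone of summands is a ray.

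We show that every proper cone is the cone of weak summands of a centrally symmetric body in $\mathbb R^3$. From this we obtain, for three or more variables, an exact criterion for all $K$-sublinear terms to be representable with directions in a second cone. A typical term is as hard to represent as the worst one. For cones over normed balls the loss is exactly $d$, for every norm and already in three variables. In two variables it is at most $5$, and this is the best bound independent of the norm and of $d$.

## 2. Notations and definitions

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. It is *simplicial* if it is generated by a basis. Throughout, $K$ and $K'$ are proper cones in $\mathbb R^m$, and
$$K^+=\{\lambda:\lambda^Ty\ge0\text{ for all }y\in K\}.$$

Let $\Omega\subseteq\mathbb R^n$ be a nonempty open convex cone, possibly $\mathbb R^n$ itself. A real function on $\Omega$ is *sublinear* if it is convex and positively homogeneous. On $\mathbb R^n$ these are the support functions $s(x|C)=\max_{z\in C}x^Tz$ of nonempty compact convex sets.

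**Definition 2.1.** A map $P:\mathbb R^n\to\mathbb R^m$ is *$K$-sublinear* if $\lambda^TP$ is sublinear for every $\lambda\in K^+$. These maps form a complete metric space $\mathcal S_n(K)$ under the uniform distance on the unit ball.

**Definition 2.2.** A *$K'$-sum* on $\Omega$ is a map $Lx+\sum_{j=1}^N\varphi_j(x)k_j$, where $L$ is linear, the $\varphi_j$ are sublinear on $\Omega$, and $k_j\in K'$. Unless stated otherwise, $\Omega=\mathbb R^n$.

**Definition 2.3.** We write $K\prec K'$ if the identity matrix is a finite sum
$$I=\sum_jk_j\lambda_j^T,\qquad k_j\in K',\quad\lambda_j\in K^+.\tag{2.1}$$

**Remark 2.4.** If (2.1) holds, every $P\in\mathcal S_n(K)$ is the $K'$-sum $\sum_j(\lambda_j^TP)k_j$. This representation uses no property of the particular map $P$.

**Remark 2.5.** It is known that $K\prec K$ if and only if $K$ is simplicial (see [5]). Indeed, suppose that (2.1) holds with $k_j\in K\setminus\{0\}$. If $y$ spans an extreme ray, then $\lambda_j^Ty=0$ unless $k_j$ lies on that ray. Thus each extreme ray has a functional which is positive on it and zero on the others, so the extreme rays are linearly independent. For the converse, use a generating basis and its dual basis.

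**Lemma 2.6.**

(a) *If $K'$ is polyhedral, a pointwise limit of $K'$-sums on $\Omega$ is a $K'$-sum on $\Omega$.*

(b) *If $K\not\prec K'$, there is a proper cone $K''\supseteq K'$, generated by finitely many rational vectors, such that $K\not\prec K''$.*

*Proof.* Fix $\lambda_0\in\operatorname{int}(K')^+$ and $k_0\in\operatorname{int}K$.

(a) Let $k_1,\dots,k_N$ generate $K'$, with $\lambda_0^Tk_j=1$. Write the convergent sequence as $P_r=L_r+\sum_j\varphi_{rj}k_j$, and fix $x_0\in\Omega$. After moving supporting linear functions into $L_r$, we have $\varphi_{rj}\ge0$ and $\varphi_{rj}(x_0)=0$. Then $L_r^T\lambda_0$ is a subgradient of $\lambda_0^TP_r$ at $x_0$.

These convex functions converge uniformly near $x_0$ [12, Thm. 10.8], so the subgradients are bounded. Hence $\sum_j\varphi_{rj}=\lambda_0^T(P_r-L_r)$ is pointwise bounded. Along a subsequence all the $\varphi_{rj}$ converge to sublinear functions [12, Thm. 10.9], and then $L_r$ converges as well.

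(b) The convex cone generated by the matrices $k\lambda^T$, with $k\in K'$ and $\lambda\in K^+$, has a compact base and is therefore closed. By separation there is a matrix $M$ with $\operatorname{tr}M<0$ and $k^TM\lambda\ge0$ for all such $k,\lambda$. Adding a small positive multiple of $\lambda_0k_0^T$, we make the last inequality strict for nonzero $k,\lambda$.

The open convex cone
$$\{k:\lambda_0^Tk>0,\ k^TM\lambda>0\text{ for all }\lambda\in K^+\setminus\{0\}\}$$
contains a compact base of $K'$. Cover that base by finitely many closed rational boxes inside this open cone, and let their vertices generate $K''$. An identity (2.1) with $k_j\in K''$ would give $\operatorname{tr}M\ge0$. $\square$

## 3. Representation by support functions

We begin with the main construction. Write the points of $\mathbb R^3$ as $(t,y)$ with $y\in\mathbb R^2$, and put $H=\{(t,y):t>0\}$.

**Theorem 3.1.** *For every proper cone $K$ there is an even map $P_*\in\mathcal S_3(K)$ with the following properties.*

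(a) *If $\lambda^TP_*$ is convex on $H$, then $\lambda\in K^+$. In particular, it is linear on $H$ only for $\lambda=0$.*

(b) *If $\varphi$ and $\lambda^TP_*-\varphi$ are sublinear on $H$, then there is $\lambda'\in K^+$ such that $\varphi-\lambda'^TP_*$ is linear on $H$.*

*Given $k\in\operatorname{int}K$, the map can be chosen arbitrarily close to $\|\cdot\|_\infty k$. If $K$ is polyhedral, it can also be chosen piecewise linear.*

*Proof.* **Construction.** Choose a basis $e_1,\dots,e_m$ lying in $K$ whose sum is $e_0:=k/2$. This can be done with all $e_i$ near $k/(2m)$.

Let the vectors $c_j$, $j\in J$, generate $K$ as a closed convex cone. Here $J=\{1,\dots,N\}$ if $K$ is polyhedral, and $J=\{1,2,\dots\}$ otherwise. Scale them so that $c_j=\sum_{i=1}^mc_{ji}e_i$ with $|c_{ji}|\le2^{-j}$. Put
$$\omega_j(y)=|y_1-2jy_2|,\qquad b=\omega_0+\sum_{j\in J}2^{-j}\omega_j,\qquad \psi_i=\sum_{j\in J}c_{ji}\omega_j.$$
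Then $|\psi_i|\le b\le6\|y\|_\infty$, and each $b-\psi_i$ is sublinear.

For $0<\varepsilon<1/(13(m+1))$ define
$$h_0=\|y\|_\infty+\varepsilon b,\qquad h_i=(1-13i\varepsilon)\|y\|_\infty+\varepsilon(\psi_i-b)\quad(1\le i\le m).$$
The bounds above give $h_0>h_1>\dots>h_m>0$ for $y\ne0$. We set
$$P_*(t,y)=\sum_{i=0}^m\max\{|t|,h_i(y)\}\,e_i.\tag{3.1}$$
This map is even, and it is piecewise linear when $J$ is finite. It tends to $\|\cdot\|_\infty k$ as $\varepsilon\to0$.

**Sublinearity.** Let $G_{-1}=0$, and let $G_r=\sum_{i=0}^rh_ie_i$ for $0\le r\le m$. Then
$$G_r=\|y\|_\infty\sum_{i=0}^r(1-13i\varepsilon)e_i+\varepsilon\sum_{j\in J}\omega_jc_j+\varepsilon\sum_{i>r}(b-\psi_i)e_i,\tag{3.2}$$
so each $G_r$ is $K$-sublinear. For $\lambda\in K^+$ we have
$$\lambda^TP_*(t,y)=\max_{-1\le r\le m}\Big\{\lambda^TG_r(y)+|t|\sum_{i>r}\lambda^Te_i\Big\}.$$
Indeed, every expression in braces is at most the left side because $\lambda^Te_i\ge0$, and one of them equals it because the $h_i$ are ordered. Hence $P_*\in\mathcal S_3(K)$.

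**Property (a).** Choose $t_0>0$ such that $t_0<h_m(\sigma,1)$ for all $\sigma\in\mathbb R$. On the line $(t_0,\sigma,1)$ we have $P_*=G_m(\sigma,1)$. By (3.2) this function of $\sigma$ is affine on $(-1,1)$, and its derivative jumps by $2\varepsilon c_j$ at $\sigma=2j$. Convexity of $\lambda^TP_*$ therefore gives $\lambda^Tc_j\ge0$ for all $j$, that is, $\lambda\in K^+$.

**Property (b).** Put $h_{m+1}=0$ and consider the connected open sets
$$U_0=\{t>h_0(y)\},\qquad U_i=\{h_i(y)<t<h_{i-1}(y)\}\quad(1\le i\le m+1).$$
Since $\varphi$ and $\lambda^TP_*-\varphi$ are convex, $\varphi$ is affine on every segment on which $P_*$ is affine. In particular $\varphi$ is linear on $U_0$. Subtracting a linear function, we assume that $\varphi=0$ there.

For the same reason $\varphi$ is affine in $t$ within each $U_i$. We claim that its slope in $t$ is constant on $U_i$. On a ball with closure in $U_i$, a sufficiently fine mollification of $\varphi$ is smooth, convex and affine in $t$. Its Hessian is positive semidefinite with first diagonal entry zero, so the whole first row vanishes. Thus its slope in $t$ is constant on the ball. Passing to the limit and using connectedness proves the claim.

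Integrating these slopes along lines parallel to the $t$-axis, we obtain constants $\alpha_i$ such that
$$\varphi(t,y)=\sum_{i=0}^m\alpha_i\big(\max\{t,h_i(y)\}-t\big)\quad\text{on }H.$$
On the line $(t_0,\sigma,1)$ the derivative of this function jumps at $\sigma=0$ by $2\varepsilon(\alpha_0-\alpha_1-\dots-\alpha_m)$. But $P_*$ is affine on that line near $\sigma=0$, and hence so is $\varphi$. Thus $\alpha_0=\alpha_1+\dots+\alpha_m$.

Define $\lambda'$ by $\lambda'^Te_i=\alpha_i$ for $1\le i\le m$. Then also $\lambda'^Te_0=\alpha_0$, so $\varphi-\lambda'^TP_*$ is linear on $H$. By (a), $\lambda'\in K^+$. $\square$

The theorem has a geometric form. A compact convex set $Z'$ is a *weak summand* of $Z$ if $Z'+Z''=rZ$ for some compact convex set $Z''$ and some $r>0$. Modulo translations, the weak summands form a convex cone under Minkowski addition.

**Corollary 3.2.** *Every finite-dimensional proper cone is linearly isomorphic to the cone of weak summands of a centrally symmetric convex body in $\mathbb R^3$. If the cone is polyhedral, the body can be a polytope.*

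*Proof.* Write the cone as $K^+$. For $\lambda\in K^+$ let $Z(\lambda)$ have support function $\lambda^TP_*$, and fix $\lambda_0\in\operatorname{int}K^+$. The map $\lambda\mapsto Z(\lambda)$ is additive and positively homogeneous. It is injective modulo translations by Theorem 3.1(a). Each $Z(\lambda)$ is a weak summand of $Z(\lambda_0)$, since $r\lambda_0-\lambda\in K^+$ for large $r$.

Conversely, let $\varphi$ be the support function of a weak summand. By Theorem 3.1(b) and evenness, $\varphi=\lambda_\pm^TP_*+L_\pm$ on $\pm H$, with $\lambda_\pm\in K^+$ and $L_\pm$ linear. Continuity at $t=0$ shows that $(\lambda_+-\lambda_-)^TG_m$ is linear. The jumps $2\varepsilon c_j$ then give $\lambda_+=\lambda_-$, and so $L_+=L_-$ on $t=0$.

For fixed $y\neq0$, the map $P_*$ is constant in $t$ near $t=0$, so $\varphi$ is affine in $t$ there. Hence $L_+=L_-$ everywhere. $\square$

**Definition 3.3.** A map $P\in\mathcal S_n(K)$ is *tight* if $K\prec K'$ for every proper cone $K'$ such that $P$ is a pointwise limit of $K'$-sums.

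By Remark 2.4, any cone of directions which suffices to approximate one tight map suffices to represent all $K$-sublinear maps exactly. We now show that tight maps are typical.

**Theorem 3.4.** *Let $n\ge3$. The map $P_*$, regarded as a function of the first three coordinates, is tight. The tight maps form a dense $G_\delta$ subset of $\mathcal S_n(K)$. Consequently the following are equivalent:*

(i) $K\prec K'$;

(ii) *every map in $\mathcal S_n(K)$ is a $K'$-sum;*

(iii) *every map in some nonempty open subset of $\mathcal S_n(K)$ is a pointwise limit of $K'$-sums.*

*Proof.* Let $K''$ be a proper rational polyhedral cone with $K\not\prec K''$. We first show that $P_*$ is not a $K''$-sum on $H$.

Suppose that $P_*=L+\sum_j\varphi_jk_j$ on $H$, with $k_j\in K''$ normalized by $\lambda_0^Tk_j=1$ for some $\lambda_0\in\operatorname{int}(K'')^+$. Then each $\lambda_0^TP_*-\varphi_j$ is sublinear on $H$. By Theorem 3.1(b), $\varphi_j-\lambda_j^TP_*$ is linear for some $\lambda_j\in K^+$. Hence $(I-\sum_jk_j\lambda_j^T)P_*$ is linear on $H$. Theorem 3.1(a) gives $I=\sum_jk_j\lambda_j^T$, a contradiction.

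Let $\Sigma(K'')$ be the set of $K''$-sums in $\mathcal S_n(K)$. It is closed by Lemma 2.6(a). Suppose that it has an interior point $P$. Since $P$ is Lipschitz, it is differentiable at some $x_0\neq0$, and homogeneity gives $P(x_0)=\nabla P(x_0)x_0$.

Choose linear coordinates $x=(t,y,y')\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$ with $x_0=(1,0,0)$. There is $\theta>0$ such that
$$P(t,y,y')+\theta P_*(rt,y)$$
is a $K''$-sum for all $0<r\le1$. Subtract the linear map $\nabla P(x_0)x$ and substitute $x=(t/r,y,0)$. On $H$ we obtain the $K''$-sum
$$\theta P_*(t,y)+\frac tr\Big[P(x_0+v_r)-P(x_0)-\nabla P(x_0)v_r\Big],\qquad v_r=\frac rt(0,y,0).$$
The second term tends to zero as $r\to0$. By Lemma 2.6(a), $P_*$ is then a $K''$-sum on $H$, which we have excluded. So $\Sigma(K'')$ is nowhere dense.

By Lemma 2.6, the tight maps are exactly those outside the countably many sets $\Sigma(K'')$. They include $P_*$, and Baire's theorem shows that they form a dense $G_\delta$. This gives (iii) $\Rightarrow$ (i). The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) follow from Remark 2.4. $\square$

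We next turn to two variables, using the standard description of polygons by their edges [10, 11]. Fix distinct unit vectors $u_1,\dots,u_N\in\mathbb R^2$, and call $l\in\mathbb R^N_+$ *closed* if $\sum_il_iu_i=0$. Closed vectors correspond to translation classes of convex polygons whose anticlockwise edges are $l_iu_i$. Points and segments are included. The number $l_i$ is the jump in the derivative of the support function across the outer normal ray of that edge.

Thus a piecewise linear map in $\mathcal S_2(K)$ is, up to a linear map, the same as a family $a_i\in K$ with $\sum_ia_iu_i^T=0$. It is a $K'$-sum if and only if
$$a_i=\sum_jl_i^jk_j\quad\text{with closed vectors }l^j\text{ and }k_j\in K'.\tag{3.3}$$
For necessity, apply a weight in $\operatorname{int}(K')^+$. Each $\varphi_j$ with $k_j\ne0$ is then seen to be linear on every sector on which the map is linear.

**Theorem 3.5.** *Let $B=\{y\in K:\lambda_0^Ty=1\}$ with $\lambda_0\in\operatorname{int}K^+$, and let $K'$ be the cone generated by $3B-2B$. Every piecewise linear map in $\mathcal S_2(K)$ is a $K'$-sum. Every map in $\mathcal S_2(K)$ is a limit of $K'$-sums.*

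*Proof.* Let $P$ be piecewise linear, and write its nonzero data as $a_i=l_iy_i$ with $l_i>0$ and $y_i\in B$. Let $Z$ be the polygon with edges $l_iu_i$. If $Z$ is a point, $P$ is linear. If $Z$ is a segment, the two $a_i$ are equal and $P$ is a $K$-sum.

Otherwise choose vertices $A_1,A_2,A_3$ of $Z$, in anticlockwise order, spanning a triangle of largest area. They divide the edges into three arcs $E_1,E_2,E_3$, where $E_r$ is opposite $A_r$. The sums of the edges in these arcs are
$$v_1=A_3-A_2,\qquad v_2=A_1-A_3,\qquad v_3=A_2-A_1.$$
For $i\in E_r$ write $-u_i=\sum_s\beta_{is}v_s$ with $\beta_{ir}=0$.

We claim that all $\beta_{is}$ are nonnegative. Let $\theta_s$ be the barycentric coordinates of the triangle. By maximality of the area, $\theta_s$ attains its maximum over $Z$ at $A_s$. It attains its minimum on $E_s$, and it is monotone along the boundary between these extrema. So along $E_1$ the function $\theta_2$ does not increase and $\theta_3$ does not decrease. For $i\in E_1$ their derivatives in the direction $u_i$ are $-\beta_{i3}$ and $\beta_{i2}$. This proves the claim on $E_1$, and the other arcs follow by cyclic symmetry.

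Since $-v_r=\sum_{s\ne r}v_s$, we have $\sum_{i\in E_r}l_i\beta_{is}=1$ for $s\neq r$. Therefore
$$\sum_il_i\beta_{is}=2,\qquad \bar y_s:=\tfrac12\sum_il_i\beta_{is}y_i\in B.$$
Moreover $2\sum_s\bar y_sv_s^T=-\sum_ia_iu_i^T=0$, so the three vectors $\bar y_s$ have a common value $\bar y$.

For each $i$ define a vector $l^i$ by
$$l^i_h=\tfrac13\,l_i(\delta_{ih}+\beta_{is}l_h),\qquad h\in E_s,$$
where $\delta_{ih}$ is the Kronecker symbol. It is closed by the definition of the $\beta_{is}$. We have $\sum_il_h^i=l_h$ and $3\sum_il_h^iy_i=a_h+2l_h\bar y$. Hence
$$a_h=\sum_il_h^i(3y_i-2\bar y),$$
which is (3.3).

For general $P$, interpolate linearly on the sectors of finer and finer fans. For $\lambda\in K^+$ the interpolant of $\lambda^TP$ is the support function of a circumscribed polygon. So the interpolants lie in $\mathcal S_2(K)$, and they converge to $P$. $\square$

The next lemma will be used to prove sharpness. Its conclusion is the joint measurability condition of general probabilistic theories (see [9]).

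**Lemma 3.6.** *Suppose that every piecewise linear map in $\mathcal S_2(K)$ is a $K'$-sum. Let $a_{ri}\in K$, for $1\le r\le3$ and $1\le i\le N$, have row sums $\sum_ia_{ri}$ independent of $r$. Then there are $k_\alpha\in K'$, $\alpha\in\{1,\dots,N\}^3$, such that*
$$a_{ri}=\sum_{\alpha:\ \alpha_r=i}k_\alpha\quad\text{for all }r,i.$$

*Proof.* Take unit vectors $u_{10},u_{20},u_{30}$ with sum zero. Choose unit vectors $u_{ri}$ within distance $\eta$ of $u_{r0}$, so that all $3(N+1)$ vectors are distinct. Then $\sum_{r}\sum_{i\ge1}a_{ri}u_{ri}^T=O(\eta)$, so this matrix equals $-\sum_ra_{r0}u_{r0}^T$ with $a_{r0}=O(\eta)$. Adding the same $O(\eta)$ multiple of an interior vector of $K$ to all three, we may assume that $a_{r0}\in K$.

By (3.3), $a_{ri}=\sum_jl^j_{ri}k_j$ for $0\le i\le N$, with the $k_j$ in a fixed compact base of $K'$. The coefficients are bounded, and Carathéodory's theorem bounds the number of terms. Let $\eta\to0$ along a subsequence. In the limit $l^j_{r0}=0$, and closedness says that the three row sums of $l^j$ have a common value $\sigma_j$. The vectors
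$$k_\alpha=\sum_{j:\ \sigma_j>0}\sigma_j^{-2}\,l^j_{1\alpha_1}l^j_{2\alpha_2}l^j_{3\alpha_3}\,k_j$$
have the required sums. $\square$

## 4. Unified duality

Fix $P\in\mathcal S_n(K)$ and consider the problem

(VP) $K$-Minimize $f(x)+P(x)$ subject to $-g(x)-s(x|D)q\in Q$.

Here $Q\subseteq\mathbb R^p$ is a proper cone, $q\in Q$, and $D$ is a nonempty compact convex set. We call $(f,g)$ *convex data* if both maps are continuously differentiable, and $\lambda^Tf$ and $\mu^Tg$ are convex for all $\lambda\in K^+$ and $\mu\in Q^+$.

A *representation* of $P$ is an identity
$$P(x)=Lx+\sum_{j=1}^Ns(x|C_j)k_j,\tag{4.1}$$
where the $k_j\in\mathbb R^m$ are arbitrary and each $C_j$ is compact and convex with more than one point. Representations always exist: take a basis $\lambda_j$ lying in $K^+$ and its dual basis $k_j$, and write $P=\sum_j(\lambda_j^TP)k_j$. Nothing is gained by allowing a differentiable map in place of $L$, since a positively homogeneous map differentiable at the origin is linear.

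Fix $k\in\operatorname{int}K$ and $\delta\in\{0,1\}$, and put
$$T_z=L+\sum_jk_jz_j^T,\qquad \gamma(x)=\mu^Tg(x)+(\mu^Tq)w^Tx.$$
The representation (4.1) leads to the dual

(UD) $K$-Maximize $f(u)+T_zu+\delta\gamma(u)k$

subject to
$$\nabla(\lambda^Tf)(u)+T_z^T\lambda+\nabla\gamma(u)=0,\qquad(1-\delta)\gamma(u)\ge0,\qquad\delta\lambda^Tk=\delta,$$
where $u\in\mathbb R^n$, $z_j\in C_j$, $w\in D$, $\lambda\in K^+\setminus\{0\}$ and $\mu\in Q^+$.

For $N=1$, $L=0$ and $k_1=k$ this is the dual of [13]. We call $\lambda$ the *weight* of a dual point, and set
$$\Lambda=\{\lambda\in K^+:\lambda^Tk_j\ge0\text{ for all }j\}.$$
*Weak duality* at a dual feasible point with value $v$ means that $v-f(x)-P(x)\notin\operatorname{int}K$ for every feasible $x$.

**Theorem 4.1 (Weak Duality).** *Let $\lambda\in K^+$ with $\lambda^Tk=1$. Weak duality holds for all convex data and all dual feasible points of weight $\lambda$ if and only if $\lambda\in\Lambda$.*

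*Proof.* Sufficiency follows the argument of [13, Thm. 4.3]. The convex function $x\mapsto\lambda^T(f(x)+T_zx)+\gamma(x)$ is stationary at $u$, and $\gamma(x)\le0$ for feasible $x$. If $\lambda\in\Lambda$, then $\lambda^TT_zx\le\lambda^TP(x)$. Hence
$$\lambda^Tv\le\lambda^T(f(u)+T_zu)+\gamma(u)\le\lambda^T(f(x)+P(x)),\tag{4.2}$$
which gives weak duality.

Now suppose that $\lambda^Tk_1<0$. Choose $\bar x$ and $z_1\in C_1$ with $\bar x^Tz_1<s(\bar x|C_1)$. For $j\ne1$ choose $z_j\in C_j$ with $\bar x^Tz_j=s(\bar x|C_j)$. Then $\eta=\lambda^T(T_z\bar x-P(\bar x))>0$. Define
$$f(x)=-T_zx+\frac{\bar x^Tx}{\bar x^T\bar x}\big(T_z\bar x-P(\bar x)-\eta k\big),$$
and take a constant $g$ for which $\bar x$ is feasible. With $u=0$ and $\mu=0$ we get a dual feasible point of value $0$. But $f(\bar x)+P(\bar x)=-\eta k$, so weak duality fails. $\square$

Discarding the weights outside $\Lambda$ restores weak duality. The next result shows that strong duality is then lost.

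**Theorem 4.2.** *If $\Lambda\ne K^+$, there are convex data and a strictly feasible weak minimum of* (VP) *whose value is attained by no dual feasible point with weight in $\Lambda$. If $P$ is tight and $K$ is not simplicial, this happens for every representation of $P$.*

*Proof.* By Straszewicz's theorem [12, Thm. 18.6], some exposed ray $\mathbb R_+\lambda$ of $K^+$ is not contained in $\Lambda$. Choose $k'\in K$ which vanishes on $K^+$ exactly along this ray. Let $P$ be differentiable at $\bar x$, and put
$$f(x)=x_1k'-\nabla P(\bar x)x.$$
Take a constant $g$ for which $\bar x$ is strictly feasible. The convex function $\lambda^T(f+P)$ is stationary at $\bar x$, so $\bar x$ is a weak minimum.

Suppose that a dual feasible point of weight $\lambda'\in\Lambda$ has the same value. By (4.2), $\bar x$ is a local minimum of $\lambda'^T(f+P)$. Thus $\lambda'^Tk'=0$, and $\lambda'$ lies on the excluded ray, a contradiction.

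Finally, $\Lambda=K^+$ means that all $k_j$ lie in $K$. For tight $P$ this gives $K\prec K$, and $K$ is simplicial by Remark 2.5. $\square$

## 5. Special cases

We now compute the loss for cones over normed balls. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge1$, with dual norm $\|\cdot\|_*$. Put $m=d+1$ and
$$K_t=\{(\tau,y):\|y\|\le t\tau\},\qquad K=K_1.$$
Up to scaling, the weights are the vectors $(1,a)$ with $\|a\|_*\le1$. Those retained by a representation form the set $W=\{a:(1,a)\in\Lambda\}$.

Let $\rho(P)$ be the supremum of all $r$ for which some representation has $W\supseteq\{\|a\|_*\le r\}$. For $0<r\le1$, such a representation exists exactly when $P$ is a $K_{1/r}$-sum.

**Theorem 5.1.** *For every norm and every $P\in\mathcal S_n(K)$, some representation has $W\supseteq\{\|a\|_*\le1/d\}$. Moreover:*

(a) *If $n=1$, then $\rho(P)=1$.*

(b) *If $n=2$, then $\rho(P)\ge1/5$. No larger constant is valid for all $d$ and all norms.*

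(c) *If $n\ge3$ and $P$ is tight, then $\rho(P)=1/d$. For no representation does $W$ contain a $\|\cdot\|_*$-ball of larger radius, whatever its centre.*

*Proof.* By Auerbach's lemma there are biorthogonal bases $y_i,a_i$ with $\|y_i\|=\|a_i\|_*=1$. Then
$$I=\sum_{i=1}^d\sum_\pm\begin{pmatrix}1/(2d)\\ \pm y_i/2\end{pmatrix}\begin{pmatrix}1\\ \pm a_i\end{pmatrix}^T.$$
So $K\prec K_d$, which proves the first assertion.

(a) We have $P(x)=\frac x2(P(1)-P(-1))+\frac{|x|}2(P(1)+P(-1))$, and $P(1)+P(-1)\in K$.

(b) For $\lambda_0=(1,0)$, the cone in Theorem 3.5 is $K_5$. If $t>5$, there is a polyhedral cone between $K_5$ and $K_t$. By Lemma 2.6(a), $P$ is a $K_t$-sum. Sharpness is proved in Example 5.2.

(c) Suppose that $W$ has nonempty interior. Then $\Lambda^+$ is proper and $P$ is a $\Lambda^+$-sum, so $K\prec\Lambda^+$. Write (2.1) with the weights $(1,a_j)\in K^+$ and the directions $(\tau_j,y_j)\in\Lambda^+$. Comparing blocks gives
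$$\sum_j\tau_j=1,\qquad\sum_jy_j=0,\qquad\sum_jy_ja_j^T=I_d.\tag{5.1}$$
Let $a+E\subseteq W$, where $E=-E$ is compact and convex. Then $s(y_j|E)\le\tau_j+a^Ty_j$, and so
$$\sum_js(y_j|E)\le1.\tag{5.2}$$
If $E$ is the $\|\cdot\|_*$-ball of radius $r$, the usual trace estimate for the nuclear norm of the identity gives
$$d=\sum_ja_j^Ty_j\le\sum_j\|y_j\|\le1/r.\qquad\square$$

**Example 5.2.** Let $N\ge2$, and let $X$ be the space of $3\times N$ arrays whose three row means are equal, with the maximum norm. Take $(\mathbb R^d,\|\cdot\|)=X^*$, so that $d=3N-2$.

Let $y_{ri}\in X^*$ be evaluation at the entry $(r,i)$, and let $\bar y\in X^*$ be the common row mean. The vectors $a_{ri}=(1,y_{ri})/N$ lie in $K$, and each of their row sums equals $(1,\bar y)$.

Suppose that every piecewise linear map in $\mathcal S_2(K)$ is a $K_t$-sum. Lemma 3.6 gives vectors $k_\alpha=(\pi_\alpha,\eta_\alpha)\in K_t$, and their sum is $(1,\bar y)$. Let $\xi^\alpha\in X$ equal $1$ at the three entries $(r,\alpha_r)$ and $-1$ elsewhere. Then
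$$\xi^\alpha=\sum_{r=1}^3\zeta_{r\alpha_r}-\Big(1-\frac2N\Big)\mathbf 1,$$
where $\zeta_{ri}\in X$ is twice the indicator of the entry $(r,i)$ minus $2/N$ times the indicator of row $r$. Since $\xi^\alpha$ has norm one,
$$t\ge\sum_\alpha\eta_\alpha(\xi^\alpha)=\frac1N\sum_{r,i}y_{ri}(\zeta_{ri})-\Big(1-\frac2N\Big)=3\Big(2-\frac2N\Big)-1+\frac2N=5-\frac4N.$$
Thus for $1\le t<5-4/N$ some piecewise linear $P\in\mathcal S_2(K)$ has $\rho(P)\le1/t$. Letting $N\to\infty$ completes the proof of Theorem 5.1(b).

For the Lorentz cone we also find the largest possible volume of $W$. We use Ball's theorem [7]: among convex bodies in $\mathbb R^d$, simplices maximize the ratio of the volume to that of the largest inscribed ellipsoid.

**Corollary 5.3.** *Let the norm be Euclidean, let $n\ge3$, and let $P$ be tight. The largest volume of $W$ over all representations equals the volume of a regular simplex $\Delta$ inscribed in the unit ball. It is therefore a fraction $d^{-d/2}e^{O(d)}$ of the volume of all weights.*

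*Proof.* We may assume that $W$ has nonempty interior. Write its largest inscribed ellipsoid as $\{a+Ay:\|y\|\le1\}$, with $A$ symmetric and positive definite. By (5.1) and (5.2),
$$\operatorname{tr}A=\sum_ja_j^TAy_j\le\sum_j\|Ay_j\|\le1,$$
so $\det A\le d^{-d}$. The largest ellipsoid in $\Delta$ is a ball of radius $1/d$. Ball's theorem now gives $\operatorname{vol}W\le\operatorname{vol}\Delta$.

For equality, take the weights $\lambda_j=(1,a_j)$ at the vertices of $\Delta$ and their dual basis $k_j$. The representation $P=\sum_j(\lambda_j^TP)k_j$ has $W\supseteq\Delta$. $\square$

## 6. Conclusions

For a non-simplicial ordering cone and at least three variables, the unified dual of [13] cannot be extended to a typical cone-sublinear term by adding support functions, if both weak and strong duality are to hold for all convex data. Explicit terms with this defect lie arbitrarily close to $\|x\|_\infty k$, which belongs to the original model. For cones over normed balls, the guaranteed radius of usable weights is $1$ in one variable and $1/d$ in three or more. In two variables its infimum over all norms is $1/5$; we have not determined its value for each individual norm. These bounds concern duals built from scalar support functions. They place no restriction on duals which use matrix subgradients in the sense of Zowe [6].
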